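\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Proximity for Directed Discrete Midpoint Convex Functions\\
from Polynomially Many Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximity theorem of Tamura and Tsurumi places a minimizer of a directed
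discrete midpoint convex (DDM-convex) function on $\ZZ^n$ within
$\ell_\infty$-distance $n(\alpha-1)$ of any point that is locally minimal at
scale $\alpha$. Its hypothesis involves $3^n$ function values, and the resulting
algorithm uses $O(n3^n\log K_\infty)$ evaluations, where $K_\infty$ is the size
of the effective domain. We show that a nearly linear proximity bound can be
reached with polynomially many values. For every DDM-convex function with a given
bounded domain, $n^{O(1)}\log K_\infty$ evaluations suffice to find a point within
distance $O(n\log^{11}n)$ of a minimizer. We also show that distance $r$ requires
$\exp(\Omega(n/r))/O(r)$ evaluations, so the bound is optimal up to logarithmic
factors. Our algorithm is efficient in the number of evaluations, not in running time.
\end{abstract}

\section{Introduction}

For $x,y\in\ZZ^n$, let $\mu(x,y)$ be obtained from $(x+y)/2$ by rounding each
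component toward $x$. Tamura and Tsurumi~\cite{TT}, following a proposal of
Tardella, call $f:\ZZ^n\to\RR\cup\{+\infty\}$ {\em DDM-convex} if
\[
 f(x)+f(y)\ge f(\mu(x,y))+f(\mu(y,x))\qquad(\forall x,y\in\ZZ^n).
\]
The class contains the L$^\natural$-convex functions and is contained in the class
of integrally convex functions; see \cite{DCA,MT} for these notions. All distances
below are $\ell_\infty$-distances. The {\em size} of a set is its diameter, and
$K_\infty\ge2$ bounds the size of $\dom f=\{x\mid f(x)<+\infty\}$.

The proximity theorem of \cite{TT} says that if $x\in\dom f$ satisfies
\begin{equation}\label{local}
 f(x)\le f(x+\alpha d)\qquad(\forall d\in\{-1,0,1\}^n),
\end{equation}
then some minimizer lies within distance $n(\alpha-1)$ of $x$. The same holds for
the discrete midpoint convex functions of Moriguchi et al.~\cite{DMC}, and a
superexponential bound is known for all integrally convex functions \cite{MMTT}.
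Under hypothesis (\ref{local}) the distance cannot be improved, even for
L$^\natural$-convex functions \cite[Example 4.2]{MMTT}.

What can be improved is the cost. The scaling algorithm of \cite{TT} establishes
(\ref{local}) for decreasing $\alpha$ by $O(n\log K_\infty)$ calls of a
{\em 1-neighborhood minimization oracle}, which minimizes over $3^n$ points. Since
every function on $\{0,1\}^n$ is DDM-convex, such an oracle needs exponentially
many evaluations in general. To our knowledge, no proximity bound independent of
$K_\infty$ was known to be attainable with a polynomial number of evaluations.

This paper determines, up to logarithmic factors, how close to a minimizer one can
get with polynomially many evaluations.
\begin{itemize}
\item If $\dom f$ is given, a point within distance $O(n\log^{11}n)$ of a minimizer
can be found deterministically with $n^{O(1)}\log K_\infty$ evaluations (see
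Theorem~\ref{main}). Neither bound depends on the values of $f$. Thus, for a
constant $C$ and all $\alpha\ge C\log^{11}n$, the conclusion of the proximity
theorem is obtained without the factor $3^n$.
\item After this, $O(n\log\log n)$ calls of the 1-neighborhood oracle, rather than
$O(n\log K_\infty)$, give an exact minimizer (see Corollary~\ref{exact}).
\item Reaching distance $r$ takes at least $\exp(n/(4096r))/(48r)-1$ evaluations,
even for randomized algorithms on a box of size $32r$ (see Theorem~\ref{lower}).
Hence polynomially many evaluations cannot give distance $o(n/\log n)$.
\end{itemize}
We count function evaluations only. The computation between them is finite but
exponential, and we do not know whether it can be made polynomial.

Our algorithm keeps a set of candidate minimizers and repeatedly removes a fraction
of it, working at a point supplied by Brouwer's theorem. This scheme is borrowed
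from the work of Chen, Li and Yannakakis~\cite{CLY} on $\ell_\infty$-contractions.
The difficulty here is to prove, from a few values of $f$, that many candidates are
not minimizers.

Section~\ref{basic} collects basic properties of DDM-convexity.
Section~\ref{subgrad} constructs approximate subgradients, and
Section~\ref{growth} deals with functions that grow too fast for these to be useful.
Section~\ref{prox} states the proximity theorem and proves its key step. The proof is
completed by the algorithms of Section~\ref{algo}. Section~\ref{lowersec} gives the
lower bound.

\section{Basic properties}\label{basic}

We write $\one_A$ for the characteristic vector of $A$, $\one_i$ for the $i$th unit
vector, $\one$ for the all-one vector, $[i]=\{1,\dots,i\}$, $t^\pm=\max\{\pm t,0\}$ and
$\Delta_if(x)=f(x+\one_i)-f(x)$. Absolute values of vectors are taken componentwise.
For $w\in\ZZ^n$ and $k\ge1$, the $k$th {\em layer} of $w$ is
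\[
 d^k(w)=\one_{\{i\mid w_i\ge k\}}-\one_{\{i\mid w_i\le-k\}}.
\]
A {\em part} of $w$ is a sum of layers of $w$ with distinct indices. Let $\cE$ be
the set of the $2n^2$ vectors in $\{-1,0,1\}^n$ with one or two nonzero components.

\begin{theorem}[\cite{TT}, Sections 2--4 and 6]\label{known}
The class of DDM-convex functions contains all L$^\natural$-convex functions and is
closed under sums, translations, permutations and individual sign inversions of
variables, and scaling. Every DDM-convex $f$ is integrally convex and satisfies the
parallelogram inequality
\begin{equation}\label{para}
 f(x)+f(y)\ge f(x+v)+f(y-v)
\end{equation}
for all $x,y\in\dom f$ and all parts $v$ of $y-x$.
\end{theorem}

In particular, we may add a separable convex function to $f$ or restrict $f$ to a box.
For bounded $S=\dom f$, integral convexity is used in three ways. First, $f$ satisfies
Jensen's inequality whenever an integer point is a convex combination of integer
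points; in particular $S=\ZZ^n\cap\conv S$. Second, $f$ has a subgradient at every
point of $S$. Third, every $x\in\conv S$ lies in $\conv(S\cap N(x))$, where
$N(x)=\{z\in\ZZ^n\mid\|z-x\|_\infty<1\}$.

\begin{proposition}\label{facts}
Let $f$ be DDM-convex and $x,y\in\dom f$.
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\arabic{enumi})}
\item Let $v$ be a part of $y-x$. If $y$ is a minimizer, then $f(x+v)\le f(x)$.
If $f\ge0$, then $f(x+v)\le f(x)+f(y)$.
\item $f(y)-f(x)\ge\sum_k\,[f(x+d^k(y-x))-f(x)]$.
\item If $y_i-x_i=\|y-x\|_\infty=1$, then $\Delta_if(y)\ge\Delta_if(x)$.
\item For $e\in\cE$, the numbers $\ip{e}{d^k(y-x)}$ $(k\ge1)$ are all nonnegative or
all nonpositive.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement (1) is immediate from (\ref{para}), and (2) follows by using (\ref{para}) to
split off the last nonzero layer repeatedly. Statement (3) is DDM-convexity for $x$
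and $y+\one_i$. Statement (4) holds because $d^k$ applies the same odd nondecreasing
function to every component.
\end{proof}

\section{Approximate subgradients}\label{subgrad}

In this section $f$ is DDM-convex with bounded domain, and is finite within distance
$2$ of a point $z$. We call $(p,\kappa)\in\RR^n\times\RR^n$ an {\em approximate
subgradient} at $z$ if $\kappa\ge\zero$ and
\begin{equation}\label{approx}
 f(z+w)\ge f(z)+\ip pw-\ip{\kappa}{|w|}\qquad(\forall w\in\ZZ^n).
\end{equation}
Although $f$ need not be submodular, two greedy vectors in the sense of Edmonds
give such a pair.

\begin{lemma}\label{greedy}
For $\sigma\in\{-1,1\}^n$, let $z^i=z+\sum_{j\le i}\sigma_j\one_j$ and
\begin{align*}
 p_i&=\sigma_i\,[f(z^i)-f(z^{i-1})],\\
 \kappa_i&=[f(z^i)-f(z^{i-1})]-[f(z^i-\sigma)-f(z^{i-1}-\sigma)].
\end{align*}
Then $(p,\kappa)$ is an approximate subgradient at $z$.
\end{lemma}
\begin{proof}
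We may assume $z=\zero$ and $\sigma=\one$. Then $p_i=\Delta_if(\one_{[i-1]})$ and
$p_i-\kappa_i=\Delta_if(\one_{[i-1]}-\one)$, so $\kappa\ge\zero$ by
Proposition~\ref{facts}(3). For disjoint $A,B\subseteq[n]$, the same statement gives
\begin{align*}
 f(\one_A)-f(\zero)&=\sum_{i\in A}\Delta_if(\one_{A\cap[i-1]})
   \ge\sum_{i\in A}(p_i-\kappa_i),\\
 f(\one_A)-f(\one_A-\one_B)&=\sum_{i\in B}\Delta_if(\one_A-\one_{B\setminus[i-1]})
   \le\sum_{i\in B}p_i.
\end{align*}
This proves (\ref{approx}) for $w=\one_A-\one_B$. Proposition~\ref{facts}(2) extends
it to all $w$.
\end{proof}

The error $\kappa$ depends on the signs and on the order of the variables. We adapt
both to a family of directions, by a random process modeled on the rounding of
Kleinberg and Tardos~\cite{KT}. For a finite multiset $T\subseteq\{-1,0,1\}^n$, let
$\EE_d$ denote the average over $d\in T$. Put
\[
 q(d)=f(z+2d)+f(z-2d)-2f(z)\ge0.
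\]

\begin{proposition}\label{overlay}
Suppose that $L\ge n$ and $\EE_d|d_i|\ge1/L$ for all $i$. With $2|T|+2n+1$
evaluations one can find an approximate subgradient $(p,\kappa)$ at $z$ such that
\[
 \EE_d\ip{\kappa}{|d|}\le(2+\ln L)^2\,\EE_d\,q(d).
\]
\end{proposition}
\begin{proof}
Let $h(x)=f(z+x)-f(z)-\ip{p^0}{x}\ge0$, where $p^0$ is a subgradient at $z$. For
$d,w\in\{-1,0,1\}^n$, let $d\triangleright w$ agree with $d$ on the support of $d$ and
with $w$ elsewhere. The layers of $2d-w$ with index at least $2$ sum to
$(d\triangleright w)-w$. Hence Proposition~\ref{facts}(1) gives
\begin{equation}\label{tri}
 h(d\triangleright w)\le h(w)+h(2d).
\end{equation}

Take a sequence $d_1,d_2,\dots$ in $T$ whose supports cover $[n]$, and let $U_t$ be the
union of the first $t$ supports. Renumber the variables so that every $U_t$ is an
initial segment, and apply Lemma~\ref{greedy} with
$\sigma=d_1\triangleright d_2\triangleright\cdots$. For
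$\sigma^t=d_1\triangleright\cdots\triangleright d_t\triangleright\zero$ we have
$-\sigma=(-d_1)\triangleright\cdots\triangleright(-d_t)\triangleright(\sigma^t-\sigma)$.
By telescoping and (\ref{tri}),
\[
 \sum_{i\in U_t}\kappa_i=h(\sigma^t)+h(-\sigma)-h(\sigma^t-\sigma)\le\sum_{j\le t}q(d_j).
\]
For $0<\gamma<1$, let $t(\gamma)$ be the least $t\ge0$ such that $U_t$ contains every $i$
with $\EE_d|d_i|>\gamma$. Since $\kappa\ge\zero$, we obtain
\begin{equation}\label{cover}
 \EE_d\ip{\kappa}{|d|}\le\int_0^1\sum_{j\le t(\gamma)}q(d_j)\,{\rm d}\gamma.
\end{equation}

Now draw the $d_j$ independently and uniformly from $T$. With
$\beta=\max\{\gamma,1/L\}$ we have $\Pr[t(\gamma)>t]\le n(1-\beta)^t$, so the stopping
time $t(\gamma)$ has mean at most $(2+\ln n)/\beta$. By Wald's identity, the right-hand
side of (\ref{cover}) has mean at most $(2+\ln n)(1+\ln L)\,\EE_d\,q(d)$.
It therefore suffices to evaluate all $q(d)$ and choose a sequence minimizing that
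right-hand side. Only sequences of length at most $n$ need be compared, because a term
covering no new variable can be dropped.
\end{proof}

\section{Growth of DDM-convex functions}\label{growth}

For $n\ge2$ we fix
\begin{gather*}
 K=n^2,\qquad s=\lceil\log_{3/2}n\rceil,\qquad H=2(2K+1)^s,\\
 \omega=\frac1{50\lceil\ln 2K\rceil},\qquad \rho=\frac{8s+16}{\omega},
\end{gather*}
and let $J$ be the least integer with $(1+\omega/4)^J\ge K$. Each of $\ln H$, $\rho$ and
$J$ is $\Theta(\log^2n)$. In this section $h$ is a nonnegative DDM-convex function of at
most $n$ variables whose domain has size at most $K$, and $\cE$ refers to these variables.

A DDM-convex set is described by inequalities with normals in $\cE$ exactly when it is
closed under the median \cite{KMYY}. The next lemma shows that an approximate
description is always available. Its proof runs the argument of Baker and
Pixley~\cite{BP} with an approximate median.

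\begin{lemma}\label{hull}
Let $x$ be an integer point and $\Lambda\in\RR$. If for every $e\in\cE$ there is a $w$ with
$h(w)\le\Lambda$ and $\ip{e}{w-x}\ge2s$, then $h(x)\le H\Lambda$.
\end{lemma}
\begin{proof}
Assume $x=\zero$. It suffices to find a point with $h\le H\Lambda$ in each closed
orthant, since $\zero$ lies in the convex hull of any such points. By symmetry we
treat the nonnegative orthant. We prove the following for $j=0,\dots,s$, the case $j=s$
being what we need: for each set $U$ of variables with $|U|-2<(3/2)^j$, some $w$ satisfies
\[
 h(w)\le2(2K+1)^j\Lambda,\qquad w_i\ge s-j\quad(i\in U).
\]

The case $|U|\le1$ is clear. For $U=\{i,k\}$, take $a,b$ with $h(a),h(b)\le\Lambda$,
$a_i+a_k\ge2s$ and $b_k\ge s$, where we may assume $a_k\le a_i$. If $a_k\ge s$, let
$w=a$. Otherwise add the first $s-a_k$ layers of $b-a$ to $a$. The result $w$ has
$w_k=s$, $w_i\ge s$ and $h(w)\le2\Lambda$.

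For the step from $j$ to $j+1$, let $|U|\ge3$ and split $U$ into three nearly equal
sets. The complement $U'$ in $U$ of each of them has $|U'|-2\le\frac23(|U|-2)$. Let $a,b,w$
be the points given for these three complements. For each $i\in U$, at least two of
$a_i,b_i,w_i$ are at least $\theta=s-j$. Perform $K$ rounds of
\[
 w:=w+d^1(a-w),\qquad\mbox{then}\qquad w:=w+d^1(b-w).
\]
By Proposition~\ref{facts}(1), a round increases $h(w)$ by at most $h(a)+h(b)$.
If $a_i,b_i\ge\theta$, then $w_i$ reaches $\theta$ and never falls below it afterward.
Otherwise $w_i\ge\theta$ initially. One of the two moves lowers $w_i$ by at most $1$,
and the other takes every value $\ge\theta-1$ to a value $\ge\theta$. In both cases we end
with $w_i\ge\theta-1$.
\end{proof}

Let $V$ be a nonempty finite set of points. For $e\in\cE$, put $D_e=\max_{v\in V}\ip ev$
and let $V_e$ be the set of maximizers. We say that $e'\in\cE$ is {\em tied} to $e$ if
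$\ip{e'}{v}\ge D_{e'}/2$ for all $v\in V_e$. Thus $V_e$ is contained in
\[
 X_e=\{x\mid\ip{e'}{x}\ge D_{e'}/2\ \mbox{ for all $e'$ tied to $e$}\}.
\]

\begin{lemma}\label{probe}
Suppose that $D_{e'}\ge1$ for all $e'\in\cE$. For each $e\in\cE$ there is a real vector
$x^e$ such that $\ip{e}{x^e}\ge D_e^{1-\omega}$, $\ip{e'}{x^e}\le D_{e'}$ for all $e'$, and
\[
 \ip{e'}{x^e}\le(1-\omega/2)D_{e'}^{1-\omega}\qquad\mbox{if $e'$ is not tied to $e$}.
\]
\end{lemma}
\begin{proof}
Put $a_{e'}=D_{e'}/D_e$. Let $b_{e'}=a_{e'}$ if $e'$ is tied to $e$, and
$b_{e'}=\min\{a_{e'},(1-\omega/2)a_{e'}^{1-\omega}\}$ otherwise. It suffices to solve
\[
 \ip ex\ge1,\qquad\ip{e'}{x}\le b_{e'}\quad(e'\in\cE)
\]
and to set $x^e=D_e^{1-\omega}x$.

An infeasible system with normals in $\cE$ has a Farkas certificate with multipliers in
$\{0,1,2\}$. To see this standard fact, regard $x_i$ and $-x_i$ as separate variables.
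Each inequality becomes two difference constraints, or one with doubled right-hand side
if it has a single variable, and a simple negative cycle gives the certificate.
So, if our system is infeasible, there are $m_{e'}\in\{0,1,2\}$ and $m_0\in\{1,2\}$ with
\[
 \sum m_{e'}e'=m_0e,\qquad\sum m_{e'}b_{e'}<m_0.
\]
If $m_{e'}>0$, then $b_{e'}<2$. As $\omega\le1/50$, this gives $a_{e'}\le3$ and
$b_{e'}\ge(1-2\omega)a_{e'}$. Hence $\sum m_{e'}a_{e'}<m_0+1/4$.
On the other hand, every $v\in V_e$ satisfies
\begin{equation}\label{slack}
 \sum m_{e'}a_{e'}-m_0=\sum m_{e'}\,\frac{D_{e'}-\ip{e'}{v}}{D_e},
\end{equation}
with nonnegative terms on the right. Therefore some $e'$ has $m_{e'}>0$ and
$b_{e'}<a_{e'}$. This $e'$ is not tied to $e$, and $a_{e'}>1/2$ because
$(1-\omega/2)2^\omega\ge1$. Choosing $v\in V_e$ with $\ip{e'}{v}<D_{e'}/2$ makes
(\ref{slack}) larger than $1/4$, a contradiction.
\end{proof}

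\begin{proposition}\label{wall}
Let $V\cup\{\zero\}\subseteq\dom h$ and $\Lambda\in\RR$ be given. Suppose that, for every
$e\in\cE$, we have $D_e\ge\rho$ and there is a $w$ with $h(w)\le\Lambda$ and
$\ip ew\ge\rho$. With at most $2n^2J$ evaluations of $h$ one can do one of the following:
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item establish that $h(x)\le H^{J+1}\Lambda$ for all integer $x$ with
$\ip ex\le D_e/16$ $(\forall e\in\cE)$;
\item find $e\in\cE$ such that $h>\Lambda$ at all integer points of $X_e$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $t_j=\frac14(1+\omega/4)^{j-J}$ for $j=0,\dots,J$, and let $x^{e,j}$ be a
componentwise rounding of $t_jx^e$. Consider the statement
\begin{quote}
(A$_j$) for every $e\in\cE$, some $w$ has $h(w)\le H^j\Lambda$ and
$\ip ew\ge\max\{\rho,\,t_jD_e^{1-\omega}-2\}$.
\end{quote}
Statement (A$_0$) holds since $D_e\le2K$. If $h(x^{e,j})\le H^j\Lambda$ for all $e$, then
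(A$_j$) holds. Moreover, $t_JD_e^{1-\omega}-2\ge D_e/8-2\ge D_e/16+2s$, so (A$_J$) and
Lemma~\ref{hull} give (a).

Otherwise we find $j<J$ and $e$ such that (A$_j$) holds but $x=x^{e,j+1}$ has
$h(x)>H^{j+1}\Lambda$. We show that $e$ satisfies (b). Suppose that $h(v)\le\Lambda$ for
some $v\in X_e$. If $e'$ is tied to $e$, then
\[
 \ip{e'}{v-x}\ge D_{e'}/2-D_{e'}/4-2\ge2s.
\]
If it is not, put $a=t_jD_{e'}^{1-\omega}$. Then $\ip{e'}{x}\le(1-\omega/4)a+2$, whereas
the point $w$ given by (A$_j$) for $e'$ satisfies
\[
 \ip{e'}{w}\ge\tfrac\omega4\rho+(1-\tfrac\omega4)(a-2)\ge\ip{e'}{x}+2s.
\]
Lemma~\ref{hull} now gives $h(x)\le H^{j+1}\Lambda$, a contradiction.
\end{proof}

\section{Proximity theorems}\label{prox}

We first recall the known theorem.

\begin{theorem}[\cite{TT}, Theorem 7.3]\label{old}
Let $f$ be DDM-convex and $\alpha$ a positive integer. If $x\in\dom f$ satisfies
$(\ref{local})$, then $f$ has a minimizer within distance $n(\alpha-1)$ of $x$.
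\end{theorem}

Our main result is the following.

\begin{theorem}\label{main}
Let $n\ge2$. There is a deterministic algorithm which, given the nonempty bounded
domain of a DDM-convex function $f:\ZZ^n\to\RR\cup\{+\infty\}$, evaluates $f$ at
$n^{O(1)}\log K_\infty$ points and returns $x\in\dom f$ such that
\[
 \|x-x^*\|_\infty=O(n\log^{11}n)
\]
for some minimizer $x^*$ of $f$. The implied constants are absolute.
\end{theorem}

Besides the parameters of Section~\ref{growth}, we use
\begin{gather*}
 \ell=\lceil4(J+2)\ln H+100\ln n\rceil,\qquad L=\lceil200n\ln n\rceil,\qquad
 \chi=\lceil(2+\ln L)^2\rceil,\\
 \lambda=10^4\chi\ell^2L,\qquad R=2000\lambda,\qquad\eta=\ell/\lambda,\qquad
 \delta=n^{-4},\qquad m=n^{11}.
\end{gather*}
Then $\ell=\Theta(\log^4n)$ and $R=\Theta(n\log^{11}n)$. For bounded $n$, the theorem
follows from the scaling algorithm of \cite{TT}. We therefore assume that $n$ is large;
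in particular $16R\le n^2$ and $\rho\le\ell$.

For the rest of this section, $S=\dom f$ has size at most $K=n^2$, and
\begin{equation}\label{strict}
 f(x+w)+f(x-w)>2f(x)\qquad(x\in S,\ w\in\ZZ^n\setminus\{\zero\}).
\end{equation}
Both assumptions are removed in Section~\ref{algo}.
A {\em test} is a pair $(c,X)$, where $c\in S$ and
\begin{equation}\label{cell}
 X=\{x\in S\mid\ip ex\ge\theta_e\ (e\in\cE),\ \ \ip px-\ip{\kappa}{|x-z|}>\theta\}
\end{equation}
for some $z\in S$ and real parameters $\theta_e,\theta,p,\kappa$. The test is
{\em valid} if $f>f(c)$ on $X$. It {\em rejects} $y\in S$ if $c+v\in X$ for some part
$v$ of $y-c$. By Proposition~\ref{facts}(1), a valid test rejects no minimizer.

\begin{proposition}\label{key}
Let $Y^+,Y^-\subseteq S$ be nonempty, and suppose that, for some $i$, we have
$y_i-y_i'\ge2R$ for all $y\in Y^+$ and $y'\in Y^-$. With $n^{O(1)}$ evaluations one can find
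a valid test that rejects at least a fraction $\delta$ of $Y^+$ or of $Y^-$.
\end{proposition}

We first reduce this to samples, as in Vapnik--Chervonenkis theory. Halfspaces cut at
most $(|S|+1)^{2n+1}$ subsets out of $|S|$ points of $\RR^{2n}$, and each $\theta_e$ has
at most $2K+2$ essentially different values. As $|S|\le(K+1)^n$, there are
$\exp(O(n^2\log n))$ tests. Draw $m$ independent uniform points from $Y^+$. For a fixed
test, the fraction of them that it rejects exceeds the rejected fraction of $Y^+$ by more
than $\delta$ with probability at most $\exp(-2m\delta^2)=\exp(-2n^3)$, by Hoeffding's
inequality. Hence we can fix a sample for which this happens for no test, and likewise for
$Y^-$. It remains to find a valid test that rejects at least $2\delta m$ members of one of the
two samples.

\subsection{Choice of directions}

Fix $c'\in S$. One of the two samples, say $y^1,\dots,y^m$, lies entirely at distance
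at least $R$ from $c'$. For a multiset $T$ of vectors, we define an inner product on
$\spn T$ by $(u,v)=u^\top\Sigma^\dagger v$, where $\Sigma^\dagger$ is the pseudoinverse
of $\Sigma=\EE_d\,dd^\top$. Property (b) below comes from the outlier removal method of
\cite{BFKV,DV}.

\begin{lemma}\label{directions}
One can choose families $T_t$ of at most $R/2$ nonzero layers of $y^t-c'$ with distinct
indices $(t=1,\dots,m)$, whose multiset union $T$ has $|T|\ge mR/4$, such that:
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item the chosen layers are unchanged if $c'$ is replaced by an integer point within
distance $1$ of $c'$;
\item $(d,d)\le L$ for all $d\in T$;
\item with $v^t=\sum_{d\in T_t}d$, for each $e\in\cE$ the value $\max_t\ip{e}{v^t}$ is
nonpositive or is attained by at least $2\delta m$ indices $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $k$th layer satisfies (a) if no component of $|y^t-c'|$ equals $k-1$ or $k$. This
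excludes at most $2n\le R/2$ of the indices $1,\dots,R$. Start with $R/2$ such layers for
each $t$, so $N_0=mR/2\le n^{13}$ in all. Then apply the following rules as long as possible.
\begin{itemize}
\item If $(d,d)>L$ for some $d$ in the current $T$, delete this $d$.
\item If (c) fails for $e$, empty those $T_t$ that attain the maximum.
\end{itemize}

By Proposition~\ref{facts}(4), no deletion increases the integer
$\max_t\ip{e}{v^t}^+\le R$, and the second rule decreases it. So that rule empties at
most $2n^2R\cdot2\delta m\le m/4$ families.

To bound the use of the first rule, write the vectors of $T$ in a basis of the lattice
$\ZZ^n\cap\spn T$, and let $\Gamma$ be the determinant of $\sum_{d\in T}dd^\top$ in these
coordinates. It is a positive integer. Initially it is at most $(nN_0)^n$, because the
lattice has covolume at least $1$. A deletion that lowers the dimension divides $\Gamma$
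by the square of a nonzero integer, and there are at most $n$ of these. Any other deletion
multiplies $\Gamma$ by $1-(d,d)/|T|$, which is at most $\exp(-L/N_0)$ under the first rule.
Hence the first rule is used at most $n+(N_0/L)\,n\ln(nN_0)\le N_0/4$ times, and at least
$N_0/2$ layers remain.
\end{proof}

For $u\in\spn T$ we have $u=\EE_d(u,d)d$ and $\EE_d(u,d)^2=(u,u)$. By (b),
$|(d',d)|\le L$ for $d,d'\in T$, and therefore
\begin{equation}\label{lev}
 |\ip{p}{d'}|\le L\,\EE_d|\ip pd|\qquad(d'\in T,\ p\in\RR^n).
\end{equation}
Let $b=\EE_d\,d$ and, for $u\in\ZZ^n\cap\spn T$,
\[
 \Phi(u)=\EE_d\cosh\bigl(\eta\,(u-100\lambda b,\,d)\bigr).
\]
We call $u$ {\em central} if $\Phi(u)\le\exp(3\ell/4)$. Since $2|T|\le\exp(\ell/4)$, a
central $u$ has $|(u-100\lambda b,d)|\le\lambda$ for all $d\in T$. Consequently
\begin{equation}\label{central}
 u=\EE_d\,w_dd\qquad\mbox{with}\qquad99\lambda\le w_d\le101\lambda.
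\end{equation}
If $c\in S$ is within distance $1$ of $c'$ and $u$ is central, then $c+u\in S$. Indeed,
$u$ is the average over $t$ of $\sum_{d\in T_t}(mw_d/|T|)d$, whose coefficients lie in
$[0,1]$. So $c+u$ is a convex combination of points $c+v$ with $v$ a part of some $y^t-c$,
and these lie in $S$ by (\ref{para}).

\begin{lemma}\label{mean}
The vector $100\lambda b$ is a convex combination of at most $n+1$ integer vectors
$u\in\spn T$ with $\Phi(u)\le\exp(\ell/4)$.
\end{lemma}
\begin{proof}
Let $u$ be the sum of $100\lambda$ independent uniform members of $T$. For fixed $d$,
$\eta(u-100\lambda b,d)$ is a sum of independent centered terms of absolute value at most
$2\eta L\le1$ and variance at most $\eta^2L$. From $\exp(x)\le1+x+x^2$ $(|x|\le1)$ we get
$\EE\,\Phi(u)\le(1+\eta^2L)^{100\lambda}\le2$. Thus
$\Pr[\Phi(u)>\exp(\ell/4)]\le2n^{-25}$.

For $p\in\RR^n$, let $\xi=\ip{p}{u-100\lambda b}$. Each of its centered summands $\zeta$
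has $\zeta^2\le|T|\,\EE\zeta^2$, so $\EE\xi^4\le(|T|+3)(\EE\xi^2)^2$. Unless $\xi$
vanishes identically, the Cauchy--Schwarz and H\"older inequalities give
\[
 \Pr[\xi\ge0]\ge\frac{(\EE|\xi|)^2}{4\,\EE\xi^2}\ge\frac{(\EE\xi^2)^2}{4\,\EE\xi^4}
 \ge\frac1{4(|T|+3)}>2n^{-25}.
\]
Hence no hyperplane strictly separates $100\lambda b$ from the outcomes with
$\Phi(u)\le\exp(\ell/4)$. Carath\'eodory's theorem finishes the proof.
\end{proof}

\subsection{Choice of the center}

Nothing so far has used the values of $f$. We carry out the construction for every
$c'\in S$ and write $T(c')$ and $b(c')$ for the results.

\begin{lemma}\label{center}
With at most $(n+1)^2+1$ evaluations one can find $c,c'\in S$ at distance at most $1$, and
$u_0\in\ZZ^n\cap\spn T(c')$, such that $\Phi(u_0)\le\exp(\ell/4)$ for $T=T(c')$ and
$f(c+u_0)\ge f(c)$.
\end{lemma}
\begin{proof}
For $x\in\conv S$, let $B(x)$ be the average of the vectors $b(c')$ $(c'\in S)$ with weights
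proportional to $\prod_i(1-|x_i-c'_i|)^+$. The weights are positive exactly on the nonempty
set $S\cap N(x)$, so $B$ is continuous. If $c',c''\in S\cap N(x)$ and $d\in T(c')$, then
$c''+d\in S$ by Lemma~\ref{directions}(a) and (\ref{para}). As $x\in\conv(S\cap N(x))$, it
follows that $x+B(x)\in\conv S$.

By Brouwer's theorem, $B(x)=\zero$ for some $x$. Thus $\zero$ is a convex combination of at
most $n+1$ vectors $b(c')$ with $c'\in S\cap N(x)$. Applying Lemma~\ref{mean} to each of
them expresses $\zero$ as a convex combination of at most $(n+1)^2$ vectors $u$. Take any
$c\in S\cap N(x)$. By Jensen's inequality, one of these vectors has $f(c+u)\ge f(c)$.
\end{proof}

We fix these $c$, $u_0$ and $T=T(c')$, together with the corresponding sample $y^t$ and
vectors $v^t$. Let $W$ be the subspace defined by $\ip ex=0$ for all $e\in\cE$ orthogonal to
$T$. It has a basis of $\{-1,0,1\}$-vectors with disjoint supports, and {\em we now work in
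$W$ with the coordinates given by this basis}. The function
\[
 G(x)=f(c+x)-f(c)\qquad(x\in W\cap\ZZ^n)
\]
is DDM-convex in these coordinates, since $\mu$ acts componentwise and commutes with
translations and sign inversions. Each new coordinate is, up to sign, an old one. Hence
every member of the new $\cE$ is the restriction of an old one, so
Proposition~\ref{facts}(4) and Lemma~\ref{directions}(c) still apply. Likewise, a subset of
$S\cap(c+W)$ described as in (\ref{cell}) in the new coordinates has the form (\ref{cell})
in the old ones. No member of the new $\cE$ is orthogonal to $T$, so (\ref{lev}) gives
\begin{equation}\label{fat}
 \|e\|_T:=\EE_d|\ip ed|\ge1/L\qquad(e\in\cE).
\end{equation}

\subsection{The case of rapid growth}

\begin{lemma}\label{tame}
With $n^{O(1)}$ evaluations one can find either a valid test rejecting at least
$2\delta m$ of the $y^t$, or a vector $u_1$ with $\Phi(u_1)\le\exp(\ell/2)$ and $G(u_1)>0$
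that has the following property. For every central $u$, the function $G$ is finite within
distance $2$ of $u$, and
\begin{equation}\label{bounded}
 G(u\pm2d)\le\exp(\ell/4)\,G(u_1)\qquad(d\in T).
\end{equation}
\end{lemma}
\begin{proof}
Let $u_1$ maximize $G$ among the points $u_0\pm\rho d$ $(d\in T)$. These points satisfy
$\Phi\le\exp(\eta\rho L)\Phi(u_0)\le\exp(\ell/2)$, so they are central. Thus
$\Lambda_0=G(u_1)-G(u_0)$ is finite, and it is positive by (\ref{strict}). Recall that
$G(u_0)\ge0$.

Let $p^0$ be a subgradient of $G$ at $u_0$, and put
$h_0(x)=G(u_0+x)-G(u_0)-\ip{p^0}{x}\ge0$. For $d\in T$ we have
$\rho|\ip{p^0}{d}|\le\Lambda_0$ and hence $h_0(\pm\rho d)\le2\Lambda_0$. By (\ref{fat}),
for each $e\in\cE$ one of the points $w=\pm\rho d$ has $\ip ew\ge\rho$. Lemma~\ref{hull}
yields $h_0(\one_i)\le2H\Lambda_0$.

Since $p^0$ is unknown, we replace it by $\tilde p_i=\Delta_iG(u_0)=p^0_i+h_0(\one_i)$.
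With $\Lambda_1=2nKH\Lambda_0$ we have $|\ip{\tilde p-p^0}{x}|\le\Lambda_1$ on $\dom h_0$.
The function
\[
 h(x)=G(u_0+x)-G(u_0)-\ip{\tilde p}{x}+\Lambda_1
\]
can be evaluated, and $h_0\le h\le h_0+2\Lambda_1$.

Let $V=\{\zero,v^1,\dots,v^m\}-u_0\subseteq\dom h$. By Proposition~\ref{facts}(4), the
average of $\ip{e}{v^t}^+$ over $t$ is $(|T|/m)\,\EE_d\ip ed^+$. Together with
(\ref{central}) for $u_0$ and (\ref{fat}), this gives
\[
 D_e\ge(R/4-101\lambda)\,\EE_d\ip ed^++99\lambda\,\EE_d\ip ed^-
 \ge99\lambda\|e\|_T\ge\rho.
\]
So Proposition~\ref{wall} applies with $\Lambda=4\Lambda_1$.

Suppose that it ends with (b). Let $X$ consist of the points $c+u_0+x\in S$ with $x\in X_e$
and $\ip{\tilde p}{x}>-3\Lambda_1$. For such $x$ we have $G(u_0+x)>G(u_0)\ge0$, so $(c,X)$
is a valid test. Every $x\in V$ has
$|\ip{p^0}{x}|\le(R/2+101\lambda)\Lambda_0\le\Lambda_1$ and hence
$|\ip{\tilde p}{x}|\le2\Lambda_1$. Therefore $c+u_0+V_e\subseteq X$. Since $c\notin X$, we get
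$-u_0\notin V_e$, that is, $\max_t\ip{e}{v^t}>0$. By Lemma~\ref{directions}(c), at least
$2\delta m$ indices $t$ have $c+v^t\in X$, and these $y^t$ are rejected.

Suppose that it ends with (a). For central $u$ and $\|w\|_\infty\le2$, (\ref{central})
and (\ref{fat}) give
\[
 \ip{e}{u+w-u_0}\le2\lambda\|e\|_T+4\le3\lambda\|e\|_T\le D_e/16.
\]
Hence $h_0(u+w-u_0)\le4H^{J+1}\Lambda_1$, and in particular $G(u+w)$ is finite. If
$w=\pm2d$, then also $|\ip{p^0}{u+w-u_0}|\le(2\lambda+2)\Lambda_0\le\Lambda_1$. Thus
\[
 G(u\pm2d)\le G(u_0)+10n^3H^{J+2}\Lambda_0\le\exp(\ell/4)\,G(u_1).\qedhere
\]
\end{proof}

\subsection{The case of moderate growth}

To finish the proof of Proposition~\ref{key}, we may assume the second outcome of
Lemma~\ref{tame}. We look for a central vector at which the second differences of $G$ are
small compared with $G$. Let $\varepsilon=4\eta^2L=4/(10^4\chi\lambda)$. Start at $u=u_1$,
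and move to a point $u\pm2d$ $(d\in T)$ whenever this multiplies $G/\Phi$ by at least
$1+\varepsilon$.

If $u$ is central, then by (\ref{bounded}) the next point $u'$ satisfies
\[
 \Phi(u')\le\Phi(u_1)\frac{G(u')}{G(u_1)}\le\exp(3\ell/4),\qquad
 \frac{G(u')}{\Phi(u')}\le G(u')\le\exp(3\ell/4)\frac{G(u_1)}{\Phi(u_1)}.
\]
So all visited points are central, and the search stops after $O(\ell/\varepsilon)$ moves,
each costing $2|T|$ evaluations. Let $u$ be the final point. It has $G(u)>0$.

By the addition formula and $\cosh x\le1+x^2$ $(|x|\le1)$, the average of $\Phi(u\pm2d')$
over $d'\in T$ and both signs is
\[
 \EE_d\bigl[\cosh(\eta(u-100\lambda b,d))\ \EE_{d'}\cosh(2\eta(d',d))\bigr]
 \le(1+\varepsilon)\Phi(u).
\]
As no move is possible, the average of $G(u\pm2d')$ is at most $(1+\varepsilon)^2G(u)$.
In the notation of Section~\ref{subgrad}, this gives $\EE_d\,q(d)\le6\varepsilon G(u)$ at $u$.
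Proposition~\ref{overlay} applies by (\ref{fat}), and provides an approximate subgradient
$(p,\kappa)$ of $G$ at $u$ with
\[
 Q:=\EE_d\ip{\kappa}{|d|}\le6\chi\varepsilon G(u)\le\frac{G(u)}{404\lambda}.
\]
Put $P^\pm=\EE_d\ip pd^\pm$ and $\beta=\ip pu+\ip{\kappa}{|u|}$. Using (\ref{approx}) with
$w=-u$, and then (\ref{central}), we obtain
\[
 404\lambda Q\le G(u)\le\beta\le101\lambda(P^++Q)-99\lambda P^-.
\]
Since $G(u)>0$, it follows that
\begin{equation}\label{PQ}
 P^+>0,\qquad Q\le P^+/3,\qquad P^-\le2P^+,\qquad\beta\le135\lambda P^+\le RP^+/12.
\end{equation}

By (\ref{approx}), we get a valid test $(c,X)$ with
\[
 X=\{c+x\in S\mid x\in W,\ G(u)+\ip{p}{x-u}-\ip{\kappa}{|x-u|}>0\}.
\]
For each $t$, let
\[
 \gamma_t=\sum_{d\in T_t}\bigl(\ip pd-\ip{\kappa}{|d|}\bigr)^+.
\]
The layers contributing positive terms sum to a part $v$ of $y^t-c$ with
\[
 G(u)+\ip{p}{v-u}-\ip{\kappa}{|v-u|}\ge G(u)+\gamma_t-\beta.
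\]
Hence $y^t$ is rejected whenever $\gamma_t\ge RP^+/12$. By (\ref{PQ}) and (\ref{lev}),
\[
 \frac1m\sum_t\gamma_t\ge\frac R4(P^+-Q)\ge\frac{RP^+}6,\qquad
 \max_t\gamma_t\le\frac R2\cdot3LP^+.
\]
So at least $m/(18L)\ge2\delta m$ of the $y^t$ are rejected. This completes the proof of
Proposition~\ref{key}.

\section{Minimization algorithms}\label{algo}

\subsection{The elimination algorithm}

Suppose that $\dom f$ has size at most $n^2$ and that (\ref{strict}) holds.

\begin{quote}
{\bf The elimination algorithm}

E0: Set $Y:=\dom f$.

E1: If $Y$ has size less than $2R$, output any point of $Y$ and stop.

E2: Choose a coordinate whose range on $Y$ is at least $2R$. Let $Y^+$ and $Y^-$ be the
sets of points of $Y$ where it is largest and smallest.

E3: While both $Y^+$ and $Y^-$ are nonempty, apply Proposition~\ref{key} and delete the
rejected points from $Y$, $Y^+$ and $Y^-$. Then go to E1.
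\end{quote}

\begin{proposition}\label{small}
For every DDM-convex function with a given nonempty domain of size at most $n^2$, a point of
the domain within distance $2R$ of a minimizer can be found with $n^{O(1)}$ evaluations.
\end{proposition}
\begin{proof}
Under (\ref{strict}), the set $Y$ always contains all minimizers. Each execution of E3 uses
$O(\delta^{-1}n\log n)$ tests and shortens the range of a coordinate, so there are at most
$n^3$ executions.

In general, apply the algorithm to $f(x)+\nu\sum_ix_i^2$. This function satisfies
(\ref{strict}), and for small $\nu>0$ its minimizers also minimize $f$. Every decision of
the algorithm depends only on which values are finite and on the signs of finitely many
linear combinations of the finite values. We treat $\nu$ symbolically and use the signs that
hold for all sufficiently small $\nu>0$. The bound on the number of evaluations does not
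depend on $\nu$, so this run terminates and agrees with the actual run for small $\nu$.
\end{proof}

\subsection{Scaling algorithm}

Large domains are handled by the scaling framework of \cite{DMC,TT}.

\begin{quote}
{\bf Scaling algorithm with elimination}

S0: Take $x\in\dom f$, and let $\alpha$ be the least power of $2$ exceeding $K_\infty$.

S1: If $\alpha=1$, output $x$ and stop. Otherwise set $\alpha:=\alpha/2$.

S2: Apply Proposition~\ref{small} to $y\mapsto f(x+\alpha y)$, restricted to
$\|y\|_\infty\le4R+n$. With its output $y$, set $x:=x+\alpha y$ and go to S1.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{main}]
We show that, on each entry to S1, some minimizer of $f$ over $x+\alpha\ZZ^n$ lies within
distance $2R\alpha$ of $x$. Initially $x$ is the only point of $\dom f$ in this lattice.
After $\alpha$ is halved, the previous minimizer is within distance $4R\alpha$ of $x$.
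Theorem~\ref{old}, applied to $y\mapsto f(x+\alpha y)$ with scaling unit $2$, shows that this
function has a minimizer with $\|y\|_\infty\le4R+n$. Hence every minimizer of the restriction in
S2 is a minimizer over the whole lattice. The restriction is DDM-convex with a known domain of
size at most $8R+2n\le n^2$, so S2 restores the assertion.

There are $O(\log K_\infty)$ iterations. At $\alpha=1$ the assertion gives distance at most
$2R=O(n\log^{11}n)$.
\end{proof}

\begin{corollary}\label{exact}
For $n\ge3$, a DDM-convex function with a given bounded domain can be minimized with
$n^{O(1)}\log K_\infty$ evaluations and $O(n\log\log n)$ calls of the 1-neighborhood
minimization oracle.
\end{corollary}
\begin{proof}
Restrict $f$ to the cube of radius $2R$ around the point $x$ of Theorem~\ref{main}, and let
$\alpha$ be the least power of $2$ with $\alpha\ge2R/n$. Steepest descent needs at most $k+1$
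oracle calls when started within distance $k$ of a minimizer \cite[Theorem 8.2]{TT}. So $n+1$
calls minimize the restriction over $x+\alpha\ZZ^n$. By Theorem~\ref{old}, each of the
$O(\log\log n)$ halvings of $\alpha$ costs at most $n+1$ more.
\end{proof}

\begin{remark}
The domain has to be given. For $\tau\in\{-1,1\}^n$, the function with $f(t\tau)=-t$ for
$t=0,\dots,K_\infty$ and $f=+\infty$ elsewhere is DDM-convex. If the domain is unknown,
$2^n$ evaluations are needed to tell the indicator function of $\{\zero\}$ from all these
functions. This applies to any target distance below $K_\infty/2$.
\end{remark}

\section{Lower bounds}\label{lowersec}

An L$^\natural$-convex function remains DDM-convex when the signs of some variables are
inverted. For submodular set functions, Nakashima et al.~\cite{NYKY} showed that recovering
an unknown inversion takes exponentially many evaluations. We show that unknown inversions
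can conceal a minimizer at nearly linear distance. As in \cite{FMV}, the hard functions agree
with a fixed function at any given point with high probability.

\begin{theorem}\label{lower}
Let $r$ be a positive integer. Suppose that, for every DDM-convex function with domain
$\{-16r,\dots,16r\}^n$, a randomized algorithm makes at most $q$ evaluations and returns,
with probability at least $2/3$, a point within distance $r$ of a minimizer. Then
\[
 q+1\ge\frac1{48r}\exp\Bigl(\frac n{4096r}\Bigr).
\]
\end{theorem}

Let $M=16r$ and $a\in\{1,\dots,M\}^n$. For $x\in\ZZ^n$ and $k=0,\dots,M-1$, define
\[
 \theta_k(x)=\sum_{i=1}^n\bigl[(a_i-k-x_i)^+-(a_i-k)^+\bigr]+\tfrac14\,|\{i\mid a_i>k\}|.
\]
Put $\theta_M=0$, $\theta=\min_{0\le k\le M}\theta_k$, and
\[
 g_a(x)=\sum_{i=1}^nx_i^2+2\sum_{j=0}^\infty\theta(x-j\one).
\]
We have $-1\le\Delta_i\theta\le0$, and $\theta(x)=0$ for $x\le\zero$. In particular, the series
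has only finitely many nonzero terms.

\begin{lemma}\label{hard}
The function $g_a$ is L$^\natural$-convex. If $\sum_ia_i>4rn$, then each of its minimizers
$x$ over $\{-M,\dots,M\}^n$ has $\|x\|_\infty>2r$.
\end{lemma}
\begin{proof}
Each $\theta_k$ is separable, and $\theta_k-\theta_{k'}$ is nonincreasing for $k\le k'$. Hence
\[
 \theta_k(x)-\theta_k(x\vee y)\ge\theta_{k'}(x)-\theta_{k'}(x\vee y)
 =\theta_{k'}(x\wedge y)-\theta_{k'}(y).
\]
Choose $k,k'$ attaining $\theta(x),\theta(y)$, exchanging $x$ and $y$ if necessary. This shows
that $\theta$, and hence $g_a$, is submodular. Moreover,
\[
 g_a(x+\one)-g_a(x)=2\sum_ix_i+n+2\theta(x+\one)
\]
is nondecreasing in $x$. Thus all mixed second differences of $(x_0,x)\mapsto g_a(x-x_0\one)$
are nonpositive. This function is therefore submodular, which means that $g_a$ is
L$^\natural$-convex \cite[Section 7.1]{DCA}.

Bounding $\theta(a-j\one)$ by $\theta_j(a-j\one)$ for $j<M$ gives
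\[
 g_a(a)\le\sum_i\bigl[a_i^2-a_i(a_i+1)+a_i/2\bigr]=-\tfrac12\sum_ia_i<-2rn.
\]
On the other hand, $g_a(\zero)=0$ and $g_a(d)=\|d\|_1+2\theta(d)\ge-n$ for
$d\in\{-1,0,1\}^n$. By Proposition~\ref{facts}(2), $g_a(x)\ge-n\|x\|_\infty$ for all $x$, and the
second assertion follows.
\end{proof}

Choose $a\in\{1,\dots,M\}^n$ and $\tau\in\{-1,1\}^n$ independently and uniformly. On
$\{-M,\dots,M\}^n$, consider the DDM-convex functions
\[
 f_0(x)=\sum_ix_i^2,\qquad f_{a,\tau}(x)=g_a(\tau_1x_1,\dots,\tau_nx_n).
\]

\begin{lemma}\label{hide}
For each fixed $x$, we have $\Pr[f_{a,\tau}(x)\ne f_0(x)]\le M\exp(-n/(256M))$.
\end{lemma}
\begin{proof}
Since $\theta$ is nonpositive and nonincreasing, the two values agree unless
$\theta_k(\tau_1x_1,\dots,\tau_nx_n)<0$ for some $k<M$. Fix $k$ and put $w=M-k$. This value of
$\theta_k$ is a sum of $n$ independent terms. The $i$th is distributed as
\[
 Z=(j\pm t)^+-j^++\tfrac14\min\{j^+,1\},
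\]
where $t=|x_i|$, the sign is uniform, and $j$ is uniform on $\{1-k,\dots,w\}$. If $t>w$,
replacing $t$ by $w$ does not increase $Z$, so we assume $t\le w$. Let $\beta=\max\{t^2,w\}$.
Averaging $(j\pm t)^+-j^+$ over the sign gives $\frac12(t-|j|)^+$. Keeping only the terms
with $j\ge1$, we get
\[
 \EE Z\ge\frac{t(t-1)+w}{4M}\ge\frac\beta{4M}.
\]
Also $Z^2\le(t+\frac14)^2\le2\beta$, and $Z=0$ unless $j>-t$, an event of probability at most
$2w/M$. Hence $\EE Z^2\le16w\,\EE Z$. For $\gamma=1/(32w)$ we have $|\gamma Z|\le1$, and so
\[
 \EE\exp(-\gamma Z)\le1-\gamma\,\EE Z+\gamma^2\,\EE Z^2\le1-\frac\gamma2\,\EE Z\le1-\frac1{256M}.
\]
By Markov's inequality, the sum of the $n$ terms is negative with probability at most
$\exp(-n/(256M))$. Summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Run the algorithm on $f_0$ and on $f_{a,\tau}$ with the same random bits. Both runs succeed with
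probability at least $1/3$. As $\zero$ is the only minimizer of $f_0$, Lemma~\ref{hard} shows
that in this event the outputs differ or $\sum_ia_i\le4rn$. The latter has probability at most
$\exp(-n/8)$, by Hoeffding's inequality. The outputs can differ only if the two functions differ
at a point evaluated in the run on $f_0$, and these points are independent of $(a,\tau)$.
By Lemma~\ref{hide},
\[
 \frac13\le qM\exp\Bigl(-\frac n{256M}\Bigr)+\exp\Bigl(-\frac n8\Bigr)
 \le(q+1)M\exp\Bigl(-\frac n{256M}\Bigr).
\]
Substituting $M=16r$ gives the theorem.
\end{proof}

\end{document}
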